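# Turnpike theorem for terminal functionals with quasi-concave utility and a zero-length set of optimal stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize the lower limit at infinity of a continuous quasi-concave utility over the bounded solutions of a differential inclusion in $R^n$ whose right-hand side belongs to Mamedov's class $\mathcal A$. Mammadov and Evans proved that the solutions attaining the best stationary utility converge if the utility is strictly quasi-concave and the optimal stationary point is unique. We assume instead that the optimal stationary points form a set of zero length. Every such solution then converges to one of them, provided that none of them is the center of a two-dimensional disc contained in the upper level set of the utility. This proviso is necessary for convergence throughout the class, and zero length cannot be replaced by finite length. In the plane we obtain a criterion with no restriction on length. The convergence theorem extends to perturbed solutions and has a uniform finite horizon version.

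*Keywords:* turnpike property, differential inclusion, terminal functional, limit set, faces of convex sets

*MSC:* 49J21, 34A60, 37C70

## 1. Introduction

This paper concerns the turnpike property, understood as the convergence of optimal trajectories to an optimal stationary point, for non-convex control problems in continuous time. General accounts of the subject are given in [2, 12].

Most of the theory deals with integral functionals, for which several optimal stationary points were allowed in [7]. The terminal functional $\liminf_{t\to\infty}u(x(t))$ was introduced by Mamedov [6], together with a class $\mathcal A$ of multi-valued mappings that contains linear control systems and mappings with convex graph. The result closest to ours is Theorem 3.3 of Mammadov and Evans [10]. It gives convergence of bounded optimal solutions in the class $\mathcal A$ when $u$ is strictly quasi-concave and the optimal stationary point is unique.

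Functionals of this type have also been studied for delay equations [9] and in discrete time [5, 8, 11]. The recent theorems of Leonetti and Caprio [5] and of Mammadov and Szuca [11] again assume uniqueness. They also require a function that decreases along the dynamics on the upper level set of $u$.

We remove both strict quasi-concavity and uniqueness from the theorem of [10]. Let $L$ be the set on which $u$ is at least the best stationary utility, and suppose that the optimal stationary points form a set of zero length, for instance a countable set. We show that a bounded optimal solution either converges to one of these points or approaches the union of those faces of $L$ that have dimension at least two and contain such a point in their relative interior. Conversely, whenever such a face exists, convergence fails for some mapping of class $\mathcal A$ with the same optimal stationary points.

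The proof in [10] rests on a hyperplane touching $L$ only at the optimal stationary point, and no such hyperplane is available here. We study instead the positive linear relations among velocities sampled at random on the limit set.

Several ingredients have precedents. Faces play the role of the von Neumann facet in McKenzie's theory [12]. For inclusions with convex compact graph, Leizarowitz [4] identified elliptic solutions as the obstruction to convergence, and the same obstruction appears in our converse. The use of limits of shifted perturbed solutions, and of a set of values with empty interior to exclude recurrence, follows Benaïm, Hofbauer and Sorin [1]. Their convergence criterion needs a Lyapunov function, which we do not assume.

Section 2 sets out the problem. Section 3 states the results and gives examples. The lemmas are collected in Section 4, and the theorems are proved in Section 5.

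## 2. Problem formulation and assumptions

Let $\mathcal D\subset R^n$ be closed and convex, and let $a$ be an upper semi-continuous (u.s.c.) mapping on $\mathcal D$ with non-empty compact images in $R^n$. We study
$$\dot x(t)\in a(x(t)),\qquad\text{a.e. } t\ge 0. \tag{1}$$
The mapping $F(x)=\operatorname{co}a(x)$ is also u.s.c., and it is bounded on bounded sets.

We write $\rho(x,A)$ for the distance from $x$ to $A$, and put $a(A)=\bigcup_{x\in A}a(x)$ and $q\cdot A=\{q\cdot x:x\in A\}$. *Length* means one-dimensional Hausdorff measure $\mathcal H^1$. A *continuum* is a compact connected set with more than one point.

### 2.1. Solutions

Let $\mathbf X$ be the set of bounded, locally absolutely continuous solutions $\mathbf x=x(\cdot)$ of (1). It is contained in the set $\widetilde{\mathbf X}$ of *perturbed solutions*. These are the bounded Lipschitz functions $x:[0,\infty)\to\mathcal D$ such that
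$$\lim_{t\to\infty}\int_t^{t+1}\rho\big(\dot x(s),F(x(s))\big)\,ds=0. \tag{2}$$
For $\mathbf x\in\widetilde{\mathbf X}$, the set $P(\mathbf x)$ of limit points of $x(t)$ as $t\to\infty$ is non-empty, compact and connected.

### 2.2. Stationary points and the class $\mathcal A$

As in [10], the *stationary points* are the elements of the closed set
$$M=\{x\in\mathcal D:0\in F(x)\}.$$
We say that *condition (A) holds on* a convex set $C\subset\mathcal D$ if, for every $A\subset C$,
$$0\in\operatorname{co}a(A)\quad\Longrightarrow\quad M\cap\operatorname{co}A\ne\emptyset. \tag{A}$$
The class $\mathcal A$ consists of the mappings for which (A) holds on $\mathcal D$.

We shall twice use the following member of $\mathcal A$. Let $\Sigma\subset R^n$ be closed, let $Q$ be a non-empty compact set with $0\notin\operatorname{co}Q$, and let $B\supset Q$ be a closed ball centered at $0$. Put
$$a(x)=B\ \ (x\in\Sigma),\qquad a(x)=Q\ \ (x\notin\Sigma). \tag{3}$$
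This mapping is u.s.c. and has $M=\Sigma$. It belongs to $\mathcal A$, because $0\in\operatorname{co}a(A)$ forces $A$ to meet $\Sigma$.

### 2.3. Objective functional

Throughout, $u:\mathcal D\to R$ is continuous and quasi-concave, which means that its upper level sets are convex. The functional to be maximized is
$$J(\mathbf x)=\liminf_{t\to\infty}u(x(t))=\min_{P(\mathbf x)}u=\min_{\operatorname{co}P(\mathbf x)}u. \tag{4}$$
We assume that $u$ attains its maximum $u^*$ over $M$. The maximizers are the *optimal stationary points* (o.s.p.). They form the set
$$M^*=M\cap L,\qquad\text{where } L=\{x\in\mathcal D:u(x)\ge u^*\}.$$
Following [10], we call $\mathbf x$ *optimal* if $J(\mathbf x)=u^*$.

### 2.4. Faces of the upper level set

For $m\in L$, let $\Phi(m)$ be the smallest face of $L$ containing $m$. It is closed, and it is the largest convex subset of $L$ that has $m$ in its relative interior [13, Section 18].

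**Definition 2.1.** A point $m\in L$ is *flat* if $\dim\Phi(m)\ge2$, that is, if $m$ is the center of a two-dimensional disc contained in $L$.

Let $\mathcal T$ be the closure of the union of the faces $\Phi(m)$ over all flat $m\in M^*$.

## 3. Main results

For $a\in\mathcal A$, the set $\operatorname{co}P(\mathbf x)$ is known to contain a stationary point [6, 10]. Our first theorem locates such points. It does not involve $u$.

**Theorem 3.1. (Limit sets)** *Let $\mathbf x\in\widetilde{\mathbf X}$ be non-convergent. Assume that (A) holds on $K=\operatorname{co}P(\mathbf x)$ and that $M\cap K$ has zero length. Consider the simplices of dimension at least two whose vertices lie in $P(\mathbf x)$ and whose relative interior meets $M$. Their vertices form a dense subset of $P(\mathbf x)$.*

The next theorem is the main result. For $a\in\mathcal A$ and $\mathbf x\in\mathbf X$, the upper bound in it is [10, Theorem 3.1].

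**Theorem 3.2. (Turnpike property)** *Assume that (A) holds on $L$. Then $J\le u^*$ on $\widetilde{\mathbf X}$, and every optimal $\mathbf x\in\widetilde{\mathbf X}$ has the following properties.*

*(a) If $M^*$ has zero length, then $x(t)$ converges to an o.s.p. or $P(\mathbf x)\subset\mathcal T$.*

*(b) Suppose that no o.s.p. is flat. If $M^*$ has zero length, or if $n=2$ and $M^*$ contains no continuum, then $x(t)$ converges to an o.s.p.*

**Corollary 3.3.** *Let (A) hold on $L$ and let $M^*=\{x^*\}$. Then $\rho(x(t),\Phi(x^*))\to0$ for every optimal $\mathbf x\in\widetilde{\mathbf X}$. If $\dim\Phi(x^*)\le1$, then $x(t)\to x^*$.*

In each of the following cases no o.s.p. is flat.

1. The function $u$ is strictly quasi-concave. Then $u>u^*$ at the midpoint of any non-degenerate segment in $L$, so $\Phi(m)=\{m\}$ for $m\in M^*$. Thus Corollary 3.3 contains [10, Theorem 3.3].
2. The function $u$ is a strictly quasi-concave function of $x_1,\dots,x_{n-1}$ alone, as when one stock variable carries no utility. Then any segment in $L$ centered at an o.s.p. is parallel to the last axis.
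3. We have $n=2$, and $u$ has no local minimum in $\operatorname{int}\mathcal D$. This includes non-constant linear utilities and $u=\min\{x_1,x_2\}$.

The following converse shows that the condition on flat points cannot be weakened.

**Theorem 3.4. (Criterion)** *Let $\mathcal D=R^n$, $n\ge2$. Let $S$ be a non-empty closed set on which $u$ has a constant value $c$, and put $L=\{u\ge c\}$. Consider the statements:*

*(I) for every $a\in\mathcal A$ with $M^*=S$, every optimal $\mathbf x\in\mathbf X$ converges;*

*(II) $S$ contains no flat point and no continuum.*

*Then (I) implies (II). The two are equivalent if $S$ has zero length, or $S$ is semialgebraic, or $n=2$.*

For finite horizons, call an absolutely continuous function $x$ on a compact interval, with values in $\mathcal D$, a *$\delta$-path* if
$$\rho\big(\dot x(t),F(x(t))\big)\le\delta\ \text{ a.e.},\qquad u(x(t))\ge u^*-\delta\ \text{ for all } t.$$

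**Theorem 3.5. (Finite horizon)** *Let the assumptions of Theorem 3.2(b) hold. For every compact $\Omega\subset\mathcal D$ and $\varepsilon>0$ there are $\delta,\tau>0$ such that, for every $T>0$ and every $\delta$-path $x:[0,T]\to\Omega$, the set*
$$\{t\in[0,T]:\rho(x(t),M^*)\ge\varepsilon\} \tag{5}$$
*has measure at most $\tau$. If the o.s.p. is unique, then $\delta$ and $\tau$ can be chosen so that this set also lies in $[0,\tau]\cup[T-\tau,T]$.*

In the first example below, both hypotheses of [10] fail but Theorem 3.2(b) applies.

**Example 3.6.** Let $Z\subset R$ be closed and nowhere dense, with at least two points. On $R^2$ put
$$u(x)=x_2,\qquad a(x)=\{(w,\,-\rho(x_1,Z)-x_2):|w|\le1\}.$$
The set $M$ is the zero set of $\rho(x_1,Z)+x_2$, and $a\in\mathcal A$ by the intermediate value theorem. Here $M^*=Z\times\{0\}$ lies on the boundary of the half-plane $L$. Hence every optimal solution converges to a point of $M^*$. Each $(z,0)\in M^*$ is such a limit from any initial state, since one can steer $x_1$ to $z$ and hold it there.

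The second example shows that in $R^3$ zero length cannot be replaced by finite length, even when $u$ is strictly quasi-concave and $M^*$ contains no continuum. So (II) does not imply (I) in general. For $n\ge3$ we do not characterize all the sets of positive length that satisfy (I).

**Example 3.7.** Let $\mathcal C$ be the middle-thirds Cantor set and $g$ the Cantor function. Put
$$u(x)=x_3-x_1^2-x_2^2,\qquad \gamma(s)=\big(s,\,g(s),\,s^2+g(s)^2\big),\quad 0\le s\le1.$$
The function $u$ is strictly quasi-concave and vanishes on $\gamma$. Define $a$ by (3), with $\Sigma=\gamma(\mathcal C)$, with $B$ of radius $3$, and with
$$Q=\{(1,0,r):0\le r\le2\}\cup\{(-1,-1,-2)\}.$$
Looking at the second coordinate and then at the first shows that $0\notin\operatorname{co}Q$. Thus $a\in\mathcal A$, $u^*=0$, and $M^*=\Sigma$ is homeomorphic to $\mathcal C$.

Parametrize $\gamma$ by the time $t=s+g(s)\in[0,2]$. Both $s$ and $g(s)$ are non-decreasing functions of $t$ with sum $t$, so the motion is Lipschitz with speed at most $\sqrt5$. In particular, $M^*$ has finite length. For $s\notin\mathcal C$ the velocity is $(1,0,2s)\in Q$, so the motion satisfies (1).

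From the endpoint $(1,1,2)$, return to the origin with velocity $(-1,-1,-2)$, and repeat. The resulting periodic solution lies in $L$ and is optimal. It passes through $(\frac12,\frac12,1)\notin M^*$, so it does not even approach the set $M^*$.

## 4. Preliminary lemmas

In this section we fix $\mathbf x\in\widetilde{\mathbf X}$ and write
$$P=P(\mathbf x),\qquad K=\operatorname{co}P,\qquad N=M\cap K,\qquad E=\operatorname{span}(K-K).$$
The sets $K$ and $N$ are compact. We assume that (A) holds on $K$.

Let $\mathbf Y$ be the set of locally uniform limits on $[0,\infty)$ of sequences $x(t_k+\cdot)$ with $t_k\to\infty$. By the Arzelà–Ascoli theorem, every such sequence has a convergent subsequence. Each $y\in\mathbf Y$ is Lipschitz with values in $P$, and each point of $P$ equals $y(0)$ for some $y\in\mathbf Y$.

**Lemma 4.1.** *If $y\in\mathbf Y$ is differentiable at $t$, then $\dot y(t)\in F(y(t))\cap E$.*

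**Proof.** Since $y$ takes values in $K$, we have $\dot y(t)\in E$. Let $x(t_k+\cdot)\to y$, and let $C$ be the closed $\varepsilon$-neighborhood of $F(y(t))$. By upper semi-continuity there is $h_0\in(0,1)$ such that $F(x(t_k+s))\subset C$ for $s\in[t,t+h_0]$ and all large $k$. The function $\rho(\cdot,C)$ is convex, so for $0<h\le h_0$,
$$\rho\Big(\frac{x(t_k+t+h)-x(t_k+t)}h,\,C\Big)\le\frac1h\int_{t_k+t}^{t_k+t+h}\rho\big(\dot x(s),F(x(s))\big)\,ds.$$
Let $k\to\infty$ and use (2). Then let $h\to0$, and finally $\varepsilon\to0$. □

The next lemma uses the separation argument of [10, Lemma 4.2].

**Lemma 4.2.** *If a compact convex set $C\subset K$ contains the range of some $y\in\mathbf Y$, then $C\cap M\neq\emptyset$. In particular, $N\ne\emptyset$.*

**Proof.** Otherwise, by (A), the compact convex set $\operatorname{co}a(C)$ does not contain $0$. Choose $p$ with $p\cdot v\ge1$ on this set. Lemma 4.1 gives $p\cdot\dot y\ge1$ a.e., which is impossible because $y$ is bounded. □

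For the rest of this section we assume that $P$ has more than one point. Then $E\neq\{0\}$, and $q\cdot K$ is a non-degenerate interval for each non-zero $q\in E$.

**Lemma 4.3.** *Let $q\in E$, and let $I\subset q\cdot K$ be a non-empty open interval disjoint from $q\cdot N$. Then there are $y\in\mathbf Y$ and $T>0$ such that*
$$q\cdot y(t)\in I\quad(0\le t\le T),\qquad q\cdot y(T)<q\cdot y(0). \tag{6}$$

**Proof.** Take $\alpha<\beta$ in $I$. We have
$$\liminf_{t\to\infty}q\cdot x(t)<\alpha<\beta<\limsup_{t\to\infty}q\cdot x(t).$$
Hence there are $s_k<t_k$ with $s_k\to\infty$ such that $q\cdot x(s_k)=\beta$, $q\cdot x(t_k)=\alpha$, and $\alpha\le q\cdot x\le\beta$ on $[s_k,t_k]$. Along a subsequence, $x(s_k+\cdot)\to y\in\mathbf Y$ and $t_k-s_k\to T\in[0,\infty]$.

If $T=\infty$, then $y$ stays in $\{z\in K:\alpha\le q\cdot z\le\beta\}$. This set does not meet $M$, contrary to Lemma 4.2. So $T$ is finite, $q\cdot y(0)=\beta$ and $q\cdot y(T)=\alpha$. This gives $T>0$ and (6). □

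Call a tuple $(z_1,\dots,z_k)$ with $k\ge2$ *enclosing* if it is affinely independent and the relative interior of its convex hull meets $N$. Call $N$ *thin* if it has the following two properties.

**(T1)** For each non-zero $q\in E$, the set $q\cdot N$ has empty interior.

**(T2)** For each $k\ge2$, all $z_1,\dots,z_{k-1}\in K$ and each $y\in\mathbf Y$, the following holds for almost every $t$: if $(z_1,\dots,z_{k-1},y(t))$ is enclosing, then $\dot y(t)$ is parallel to its affine hull.

**Lemma 4.4.** *The set $N$ is thin in each of these cases:*

*(a) $N$ has zero length;*

*(b) $n=2$, $N$ contains no continuum, and $N\cap\operatorname{int}K=\emptyset$.*

**Proof.** (a) Locally Lipschitz maps preserve zero length, which gives (T1).

For (T2), let $H$ be the affine hull of $z_1,\dots,z_{k-1}$, and let $\pi$ be the orthogonal projection onto $(H-z_1)^\perp$. The map
$$r(z)=\frac{\pi(z-z_1)}{\|\pi(z-z_1)\|}$$
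is smooth outside $H$. Hence $Z=r(N\setminus H)$ is a $\sigma$-compact set of zero length.

Suppose that $(z_1,\dots,z_{k-1},y(t))$ is enclosing. Then $y(t)\notin H$, and some $m\in N$ satisfies $\pi(m-z_1)=\lambda\pi(y(t)-z_1)$ with $\lambda>0$. Therefore $r(y(t))=r(m)\in Z$.

The curve $\gamma=r\circ y$ is locally Lipschitz on the relatively open set $\{t:y(t)\notin H\}$. The area formula [3, Section 3.3] gives
$$\int_{\gamma^{-1}(Z)}\|\dot\gamma(t)\|\,dt=\int_Z\#\gamma^{-1}(\zeta)\,d\mathcal H^1(\zeta)=0.$$
So $\dot\gamma(t)=0$ for almost every $t$ at which the tuple is enclosing. Where $\dot y(t)$ exists, this equality says that $\pi\dot y(t)$ is a multiple of $\pi(y(t)-z_1)$. Equivalently, $\dot y(t)\in(H-z_1)+R\,(y(t)-z_1)$, as (T2) requires.

(b) Fix a non-zero $q\in E$, and let $I_0$ be the interior of $q\cdot K$. For $c\in I_0$, let $\gamma_-(c)$ and $\gamma_+(c)$ be the endpoints, possibly equal, of the segment $\{z\in K:q\cdot z=c\}$. They trace the graphs of a convex and a concave function, so they are continuous and injective on $I_0$. All other points of the segment are interior to $K$. Hence
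$$I_0\cap(q\cdot N)=\gamma_-^{-1}(N)\cup\gamma_+^{-1}(N).$$
Both sets on the right are closed in $I_0$. Neither contains a non-degenerate interval, since $N$ contains no continuum. Their union is therefore nowhere dense, and (T1) follows.

There is no enclosing triple in $K$, because $N\cap\operatorname{int}K=\emptyset$. If $(z_1,y(t))$ is enclosing, the open segment between these points contains a boundary point of $K$. The line through them then supports $K$ and meets it in a non-degenerate segment. At most two lines through $z_1$ have this property. Finally, $\dot y(t)$ is parallel to a given line for almost every $t$ at which $y(t)$ lies on that line. This proves (T2). □

We now replace the family $\mathbf Y$ by a countable sample of positions and velocities.

**Lemma 4.5.** *If $N$ is thin, there is a sequence $(z_i,v_i)_{i\ge1}$, with $z_i\in P\setminus M$ and $v_i\in F(z_i)\cap E$, that has the following properties.*

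*(S1) For each non-zero $q\in E$ and each non-empty open interval $I\subset q\cdot K$, there is $i$ with $q\cdot z_i\in I$ and $q\cdot v_i<0$.*

*(S2) If $(z_i)_{i\in\Lambda}$ is enclosing, then every $v_i$ with $i\in\Lambda$ is parallel to its affine hull.*

*(S3) The points $z_i$ are dense in $P\setminus M$.*

**Proof.** Locally uniform convergence makes $C([0,\infty),R^n)$ a separable metrizable space, so $\mathbf Y$ has a dense sequence $(y_j)$. Let
$$\Theta=\{(j,t):t>0,\ y_j(t)\notin M,\ \dot y_j(t)\text{ exists}\},$$
with the finite measure $\mu$ given by $2^{-j}e^{-t}dt$ on the $j$th component. For $\theta=(j,t)$, put $z(\theta)=y_j(t)$ and $v(\theta)=\dot y_j(t)$. These are Borel functions. We have $z(\theta)\in P\setminus M$, and $v(\theta)\in F(z(\theta))\cap E$ by Lemma 4.1.

*(i) Sets of positive measure.* Let $q$ and $I$ be as in (S1). By (T1) and the compactness of $q\cdot N$, we may shrink $I$ so that it misses $q\cdot N$. Lemma 4.3 then provides $y$ and $T$. Conditions (6) persist under small uniform perturbations on $[0,T]$, so some $y_j$ satisfies them. This $y_j$ avoids $M$ on $[0,T]$, and $q\cdot\dot y_j<0$ on a subset of $[0,T]$ of positive measure. Thus
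$$\mu\{\theta:q\cdot z(\theta)\in I,\ q\cdot v(\theta)<0\}>0. \tag{7}$$
Next, let $U$ be an open set that meets $P\setminus M$. Some $y_j$ starts in the open set $U\setminus M$ and stays there for a positive time. Thus
$$\mu\{\theta:z(\theta)\in U\}>0. \tag{8}$$
By (7), $\mu\neq0$, and we normalize it to a probability measure.

*(ii) Null sets.* For $k\ge2$, let $B_k$ be the set of $(\theta_1,\dots,\theta_k)\in\Theta^k$ such that $(z(\theta_1),\dots,z(\theta_k))$ is enclosing and $v(\theta_k)$ is not parallel to its affine hull.

This set is Borel. Indeed, the enclosing tuples form a $\sigma$-compact set, being the projection of a locally closed set of vertices and positive barycentric coordinates. For such tuples, non-parallelism is a condition of linear independence, which is open.

By (T2), each section of $B_k$ with $\theta_1,\dots,\theta_{k-1}$ fixed is $\mu$-null. Fubini's theorem gives $\mu^{\otimes k}(B_k)=0$.

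*(iii) The sample.* Choose $\theta_1,\theta_2,\dots$ independently with law $\mu$, and put $z_i=z(\theta_i)$ and $v_i=v(\theta_i)$. Almost surely, no ordered tuple of these $\theta_i$ with distinct indices lies in any $B_k$. This gives (S2).

Since $R^{2n}$ has a countable base, the sequence $(z_i,v_i)$ almost surely visits every open set whose preimage in $\Theta$ has positive measure. So (7) and (8) give (S1) and (S3). □

In the last two lemmas $N$ is thin, and a sequence from Lemma 4.5 is fixed. Each $v_i$ is non-zero, because $z_i\notin M$. A non-empty finite set of indices $\Lambda$ is a *circuit* if $\sum_{i\in\Lambda}\lambda_iv_i=0$ for some positive numbers $\lambda_i$, while every proper subfamily of $(v_i)_{i\in\Lambda}$ is linearly independent.

**Lemma 4.6.** *If $\Lambda$ is a circuit, then $(z_i)_{i\in\Lambda}$ is enclosing.*

**Proof.** By (A), the set $\operatorname{co}\{z_i:i\in\Lambda\}$ contains a point $m\in N$. By Carathéodory's theorem, $m$ is a convex combination, with positive coefficients, of an affinely independent family $(z_i)_{i\in\Lambda'}$ with $\Lambda'\subset\Lambda$. No $z_i$ is stationary, so $|\Lambda'|\ge2$ and this family is enclosing.

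By (S2), the $|\Lambda'|$ vectors $v_i$, $i\in\Lambda'$, lie in a space of dimension $|\Lambda'|-1$. They are linearly dependent, and hence $\Lambda'=\Lambda$. □

**Lemma 4.7.** *Every index belongs to a circuit with at least three elements.*

**Proof.** Fix $i$ and put
$$\ell=z_i+Rv_i,\qquad\Lambda_0=\{j:z_j\in\ell,\ v_j\in Rv_i\}.$$
Let $G\subset E$ be the convex cone, including $0$, generated by the $v_j$ with $j\notin\Lambda_0$.

*(i)* We show that $-v_i\in G$. If not, separation of disjoint convex sets in the finite-dimensional space $E$ gives a non-zero $q\in E$ such that
$$q\cdot g\ge0\quad(g\in G),\qquad q\cdot v_i\ge0.$$
Consider any $j$ with $q\cdot v_j<0$; such indices exist by (S1). Then $j\in\Lambda_0$. It follows that $q\cdot v_i>0$ and that $v_j$ is a negative multiple of $v_i$.

By (A), the segment $[z_i,z_j]$ meets $M$, so $\|z_j-z_i\|\ge\rho(z_i,M)$. Since $z_j\in\ell$, we obtain
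$$|q\cdot z_j-q\cdot z_i|\ \ge\ \eta:=\rho(z_i,M)\,\frac{q\cdot v_i}{\|v_i\|}>0.$$
This holds for every $j$ with $q\cdot v_j<0$. It contradicts (S1), applied to an open interval in $q\cdot K$ all of whose points are at distance less than $\eta$ from $q\cdot z_i$.

*(ii)* By Carathéodory's theorem for cones,
$$-v_i=\sum_{j\in\Lambda_1}\lambda_jv_j,$$
where $\lambda_j>0$, the set $\Lambda_1$ is non-empty and disjoint from $\Lambda_0$, and $(v_j)_{j\in\Lambda_1}$ is linearly independent. Put $\Lambda=\Lambda_1\cup\{i\}$. Up to a factor, the vectors indexed by $\Lambda$ satisfy exactly one non-trivial linear relation, and all its coefficients are positive. So $\Lambda$ is a circuit.

Suppose that $\Lambda=\{i,j\}$. By Lemma 4.6 and (S2), both $v_i$ and $v_j$ are parallel to $z_j-z_i\neq0$. Then $j\in\Lambda_0$, a contradiction. Hence $|\Lambda|\ge3$. □

## 5. Proofs of main theorems

We keep the notation $P$, $K$, $N$ of Section 4.

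### 5.1. Proof of Theorem 3.1

By Lemma 4.4(a), $N$ is thin. Take the sequence given by Lemma 4.5. By Lemmas 4.6 and 4.7, each $z_i$ is a vertex of a simplex of the required kind. By (S3), it remains to show that $P\setminus M$ is dense in $P$.

Let $z\in P$. Since $P$ is a continuum, the function $\|\cdot-z\|$ takes on $P$ every value in some interval $[0,r]$ with $r>0$. Its values on $N$ form a null set. Hence there are points of $P\setminus N=P\setminus M$ arbitrarily close to $z$. □

### 5.2. Proof of Theorem 3.2

Let $\mathbf x\in\widetilde{\mathbf X}$ satisfy $J(\mathbf x)\ge u^*$. By (4), $K\subset L$. Thus (A) holds on $K$ and $N\subset M^*$. Lemma 4.2 gives $N\neq\emptyset$, so (4) yields $J(\mathbf x)=u^*$. This proves the upper bound.

If $x(t)$ converges, its limit is the only point of $K$. It therefore belongs to $N$ and is an o.s.p. Suppose from now on that $x(t)$ does not converge.

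(a) Each simplex in Theorem 3.1 lies in $L$ and has some $m\in M^*$ in its relative interior. So it is contained in $\Phi(m)$, and $m$ is flat. Thus a dense subset of $P$ lies in the closed set $\mathcal T$, and $P\subset\mathcal T$.

(b) If $M^*$ has zero length, then (a) gives $P\subset\mathcal T=\emptyset$, a contradiction. In the planar case, $N\cap\operatorname{int}K=\emptyset$ because no o.s.p. is flat. So $N$ is thin by Lemma 4.4(b). Lemmas 4.5–4.7 then give a triangle in $K$ with a point of $N$ in its interior, again a contradiction. □

Corollary 3.3 is the case $M^*=\{x^*\}$.

### 5.3. Proof of Theorem 3.4

An infinite semialgebraic set contains an arc. So a semialgebraic set satisfying (II) is finite, and in all three cases Theorem 3.2(b) shows that (II) implies (I). We now assume that (II) fails and construct a mapping that violates (I).

*(i) The set $S$ contains a flat point $m$.* Let $\Pi$ be the two-dimensional subspace parallel to a disc in $L$ centered at $m$. Let $W$ be the invertible linear map that is a rotation by a right angle on $\Pi$ and the identity on $\Pi^\perp$. Put
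$$a(x)=\{0,\,W(x-m)\}\ \ (x\in S),\qquad a(x)=\{W(x-m)\}\ \ (x\notin S).$$
This mapping is u.s.c., and $M=M^*=S$.

Suppose that $0\in\operatorname{co}a(A)$. Then either $A$ meets $S$, or $0\in W(\operatorname{co}A-m)$ and hence $m\in\operatorname{co}A$. So $a\in\mathcal A$.

For a small non-zero $\xi\in\Pi$, the solution $x(t)=m+e^{tW}\xi$ runs around a circle in $L$. By the upper bound in Theorem 3.2 it is optimal, and it does not converge.

*(ii) The set $S$ contains a continuum $S_0$ and no flat point.* Since $n\ge2$, we have $S\cap\operatorname{int}L=\emptyset$. If $L$ has an interior point $o$, put $h_\eta(z)=z+\eta(z-o)$. Otherwise put $h_\eta(z)=z+\eta\nu$, where $\nu\ne0$ is orthogonal to the affine hull of $L$. In both cases, $h_\eta(S_0)$ is a continuum disjoint from $L$ for every $\eta>0$.

Fix distinct points $b,b'\in S_0$. For each $k$, choose an open neighborhood of $h_{1/k}(S_0)$, of radius less than $1/k$, that misses $L$. It is connected, so it contains a polygonal loop from $h_{1/k}(b)$ to $h_{1/k}(b')$ and back. Traverse these loops in order at unit speed, joining consecutive ones along the ray $\{h_\eta(b):\eta>0\}$.

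Each loop has length at least $2\|b-b'\|$. We therefore obtain a bounded curve $x:[0,\infty)\to R^n\setminus L$ with
$$\{b,b'\}\subset P(\mathbf x)\subset S_0.$$
In particular, $\Sigma=S\cup x([0,\infty))$ is closed. Define $a\in\mathcal A$ by (3), where $B$ is the unit ball and $Q$ consists of one unit vector. Since $u<c$ on $\Sigma\setminus S$, we have $M^*=S$. The curve $\mathbf x$ belongs to $\mathbf X$, satisfies $J(\mathbf x)=c=u^*$, and does not converge. □

### 5.4. Proof of Theorem 3.5

*(i) Almost closed paths.* Let $x_k:[s_k,t_k]\to\Omega$ be $\delta_k$-paths with $\delta_k\to0$ and $t_k-s_k\ge1$. Suppose that $x_k(s_k)$ and $x_k(t_k)$ converge to the same point $z$. We claim that
$$z\in M^*,\qquad\max_{s_k\le t\le t_k}\|x_k(t)-z\|\to0. \tag{9}$$

Run through the paths in order, joining $x_k(t_k)$ to $x_{k+1}(s_{k+1})$ by a segment traversed at unit speed. This gives a bounded Lipschitz curve $\mathbf w$ in $\operatorname{co}\Omega\subset\mathcal D$. A time interval of length one meets at most two of the inserted segments, and their durations tend to zero. Hence $\mathbf w$ satisfies (2).

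The inserted segments shrink to $z$, and $u(z)\ge u^*$, so $J(\mathbf w)\ge u^*$. By Theorem 3.2, $\mathbf w$ is optimal and converges to an o.s.p. This limit must be $z$, which proves (9).

*(ii) The bound on the measure.* If the first assertion fails, then for each $k$ there is a $(1/k)$-path $x_k$ in $\Omega$ for which the set (5) has measure greater than $k$. This set contains $k$ times at mutual distances at least one. As $\Omega$ is compact, we can choose two of them, $s_k<t_k$, so that $\|x_k(s_k)-x_k(t_k)\|\to0$. Along a subsequence, both points converge to some $z$ with $\rho(z,M^*)\ge\varepsilon$. This contradicts (9).

*(iii) A unique o.s.p.* Let $M^*=\{x^*\}$. Let $\delta_k\le1/k$ and $\tau_k$ be constants provided by the first assertion for the accuracy $1/k$. If the second assertion fails for $\varepsilon$, there are $\delta_k$-paths $x_k:[0,T_k]\to\Omega$ and times $\sigma_k$ such that
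$$\tau_k+2<\sigma_k<T_k-\tau_k-2,\qquad\|x_k(\sigma_k)-x^*\|\ge\varepsilon.$$
The intervals $[0,\sigma_k-1]$ and $[\sigma_k+1,T_k]$ are both longer than $\tau_k$. They therefore contain times $s_k$ and $t_k$, respectively, at which $x_k$ is within $1/k$ of $x^*$. The restrictions of $x_k$ to $[s_k,t_k]$ contradict (9).

Taking the smaller $\delta$ and the larger $\tau$ from (ii) and (iii) completes the proof. □

## References

[1] M. Benaïm, J. Hofbauer and S. Sorin. Stochastic approximations and differential inclusions. *SIAM J. Control Optim.*, 44(1):328–348, 2005.

[2] D.A. Carlson, A.B. Haurie and A. Leizarowitz. *Infinite Horizon Optimal Control: Deterministic and Stochastic Systems*, 2nd edition. Springer, 1991.

[3] L.C. Evans and R.F. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

[4] A. Leizarowitz. Convergence of viable solutions of differential inclusions with convex compact graphs. *SIAM J. Control Optim.*, 23:514–522, 1985.

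[5] P. Leonetti and M. Caprio. Turnpike in infinite dimension. arXiv:2012.06808.

[6] M.A. Mamedov. Asymptotical optimal paths in models with environment pollution being taken into account. *Optimization (Novosibirsk)*, 36(53):101–112, 1985 (in Russian).

[7] M.A. Mamedov. A turnpike theorem for continuous-time control systems when the optimal stationary point is not unique. *Abstr. Appl. Anal.*, 2003(11):631–650, 2003.

[8] M.A. Mamedov and S. Pehlivan. Statistical cluster points and turnpike theorem in nonconvex problems. *J. Math. Anal. Appl.*, 256(2):686–693, 2001.

[9] M. Mammadov. Turnpike theorem for an infinite horizon optimal control problem with time delay. *SIAM J. Control Optim.*, 52(1):420–438, 2014.

[10] M. Mammadov and R.J. Evans. Turnpike theorem for terminal functionals in infinite horizon optimal control problems. *J. Math. Anal. Appl.*, 428:1147–1160, 2015.

[11] M. Mammadov and P. Szuca. Invariant ideals and its applications to the turnpike theory. arXiv:2210.12399.

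[12] L.W. McKenzie. Turnpike theory. *Econometrica*, 44:841–865, 1976.

[13] R.T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
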